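# BALSCREEN: Personalized Screening without Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening program must weigh the burden of tests against the harm of finding disease late. The best personalized policy solves a partially observed control problem, and for general disease models no efficient method is known to come close to it. We determine when planning can be replaced by predicting the patient's *present risk*, and at what price.

Call a test *$m$-deferrable* if $m$ tests today, on average, can reproduce any one test that might have been done earlier. For every such test, examining the patient whenever the accumulated risk reaches the price of a test costs at most $m+1$ times as much as the optimal adaptive policy. This holds for every disease process, external information process, delay cost and horizon. The factor is 2 for several standard model classes, including non-Markov survival models with false negatives. When delay costs are linear and sensitivity is constant, the same factor can be learned from test results alone.

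The result is tight in three senses. Deferrability is necessary for any risk-based rule to have a bounded ratio. No such rule improves on $m+1$, even with randomization. Unless FPT = W[1], no polynomial-time planner achieves $o(m)$, even when it is given the whole model.

## 1 Introduction

Early detection improves the treatment of many diseases, but tests are costly and often invasive. A good policy should therefore adapt the timing of tests to everything known about the patient. Ahuja, Zame and van der Schaar [1] formulated this problem for arbitrary disease processes and proposed an approximate planner, DPSCREEN.

Four difficulties remain. (1) A belief is a distribution over whole disease trajectories. The error bound in [1] is proportional to the covering radius of the sampled beliefs, and this radius takes its largest possible value as soon as one trajectory is left unsampled. (2) A negative test does not reset the problem, because it may be a false negative. (3) Tests inform as well as detect. Two policies that test at different times know different things, possibly forever. (4) Planning needs a model of what would happen under other schedules, and patient records do not show this.

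We give a policy, BALSCREEN, that avoids all four. It adds up the expected harm of leaving the patient undiagnosed, and it orders an examination when the sum reaches the price of a test. It never looks ahead. We show that it is within a factor $m+1$ of optimal whenever the test is $m$-deferrable (Theorem 1), and we characterize the deferrable tests (Theorem 2). We then show how to learn the policy without counterfactuals (Theorem 3) and prove matching lower bounds (Theorems 4 and 5).

Cost balancing is an old idea [7][8]. Its usual analysis requires that the algorithm and the optimum see the same information, which fails here because of difficulty (3). Our proof runs a *shadow* of the optimal policy that is allowed to fall behind in time. Each real examination supplies the result of one test that the shadow is waiting for. While the shadow waits, the price of that test pays for our delay. Once it has caught up, it knows nothing that we do not, so it suffers at least our delay.

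## 2 Model and Problem Formulation

**Time** There are $T$ slots, $t=1,\dots,T$.

**States** In slot $t$ the patient has a hidden state $X_t$ in a finite set $\mathcal S_t$. For $t\ge2$, each state has a nonempty set of possible *parents* in $\mathcal S_{t-1}$. A state may record the whole past trajectory, so non-Markov diseases are included.

**Tests** A test in slot $t$ and state $x$ gives the negative result $z\in\mathcal Z$ with probability $K_t(z|x)$, where $\mathcal Z$ is finite. We call $K_t(\cdot|x)$ the *row* of $x$. With the remaining probability
$$p_t(x)=1-\sum_zK_t(z|x),$$
called the *sensitivity*, the test is positive and screening ends. A state is *silent* if $p_t(x)=0$. Tests may be repeated within a slot, and their noise is independent. The states, parents and rows together form the *technology*.

**Disease Model and External Information** At the start of slot $t$ the clinician sees a free signal $Y_t$ from a finite set. The first signal includes the patient's features, and $(X_1,Y_1)$ has an arbitrary law. After slot $t$, the next state and signal are $(x',y)$ with probability $P_t(x',y|x)$, which is zero unless $x$ is a parent of $x'$. With the remaining probability the patient leaves and screening ends. Everyone leaves after slot $T$.

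**Costs** A test in slot $t$ has price $c_t$, where $c_1\ge\dots\ge c_T>0$. If screening has not ended, the clinician *closes* slot $t$ by choosing an action $a$ from a finite set, and incurs an unobserved loss $\ell_t(X_t,a)\ge0$. In screening there is only one action and the loss is the cost of delay. Further actions, which do not affect the state, allow general monitoring problems. Both $P_t$ and $\ell_t$ may depend on $Y_1,\dots,Y_t$; we suppress this. A *model* over a technology consists of an initial law, transitions, prices and losses.

**Screening Policies** A policy $\pi$ maps each history to a move, which is either a test or a closing action. Its expected total cost is $J(\pi)$, and $\mathrm{OPT}=\inf_\pi J(\pi)$.

**Comment** To recover the setting of [1], let $X_t$ be the trajectory of the disease and of the external readings. With their weight $w$, discount $\delta$, delay cost $C$ and onset time $t_D$, set $c_t=(1-w)\delta^t$ and
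$$\ell_t=w\,[\,C(t+1-t_D;t_D)-C(t-t_D;t_D)\,]\quad\text{for }t_D\le t<T,$$
where $C(0;\cdot)=0$, and $\ell_t=0$ otherwise. Whatever is seen at a patient-initiated visit is part of the signal, and a diagnosis at such a visit is a departure. The expected price of that visit is added to the preceding slot's loss.

## 3 Proposed Approach

**Risk** The *risk* at a history in slot $t$ is
$$r=\min_a E[\ell_t(X_t,a)\mid\text{history}].$$
For a linear delay cost, it is proportional to the probability of undetected disease.

A *risk-based rule* knows the technology and the prices. It sees its own history, the current risk and a minimizing action, and it may randomize. It knows nothing else about the model. Its *ratio* on a technology is the least $\rho$ such that $J\le\rho\,\mathrm{OPT}$ in every model over that technology.

**Exams** An *exam* in slot $t$ is a procedure that performs one or more tests in that slot. It ends with a positive result or with a report $u$ from a finite set. Write $E_t(u|x)$ for the probability of report $u$ in state $x$. The exam has *size* at most $m$ if it uses at most $m$ tests in expectation in every state.

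**Deferrable Tests** For $s\le t$, an *ancestor map* $\varphi:\mathcal S_t\to\mathcal S_s$ is obtained by choosing one parent for each state and following these choices back to slot $s$.

A technology is *$m$-deferrable* if each slot $t$ has an exam of size at most $m$ with the following property. For every $s\le t$ and every ancestor map $\varphi$, there are probability distributions $G(\cdot|u)$ on $\mathcal Z$ such that
$$\sum_uE_t(u|x)\,G(z|u)\le K_s(z|\varphi(x))\qquad\text{for all }x,z.\tag{1}$$

This is Blackwell's comparison of experiments [6], relaxed so that a diagnosis today can stand in for any earlier result. It does not involve the transition probabilities, signals or costs.

### 3.1 Constructing the Policy

Identify slot $t$ with the interval $(t-1,t]$ of a continuous time variable $v$. Let $c(v)$ and $r(v)$ be the current price and risk. Let $\hat r(v)$ be a bounded nonnegative forecast of the risk, computed from the history and possibly from independent data. Both $r$ and $\hat r$ are zero once screening has ended.

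> **BALSCREEN.** Increase a counter at rate $\hat r(v)/c(v)$. When it reaches 1, perform the exam of the current slot, update the forecast, and reset the counter to 0. Close each slot with an action that attains the risk.

The *randomized version* replaces each threshold 1 by an independent exponential variable of mean 1.

**Theorem 1.** *In every model over an $m$-deferrable technology, both versions of BALSCREEN satisfy*
$$J\le(m+1)\Big(\mathrm{OPT}+E\int_0^T|\hat r-r|\,dv\Big).\tag{2}$$
*If $\hat r=r$, the expected loss is at most $\mathrm{OPT}$ and the expected spending on tests is at most $m\,\mathrm{OPT}$.*

All proofs are in the Appendix.

**Computation** For a model given by explicit tables, each move takes one Bayesian filtering step, apart from running the exam. If $\hat r<c$ throughout, the deterministic version never performs two exams in one slot. In the setting of [1], the only news between visits is that the patient has not come in, so the next appointment can be fixed in advance.

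**Tests versus Delay** Suppose some policy has an expected number of tests $N>0$ and an expected loss $D>0$. Running BALSCREEN with the exact risk and the constant price $\varepsilon D/N$ gives loss at most $(1+\varepsilon)D$, using at most $m(1+1/\varepsilon)N$ tests.

### 3.2 Which Tests Are Deferrable

**Proposition 1.** *In each of the following cases one test is an exam satisfying (1), so BALSCREEN has ratio at most 2.*

*(a) $K_t(z|x)\le K_{t-1}(z|x^-)$ for every negative result $z$, state $x$ and parent $x^-$. Negative results may also carry a diary, meaning a function of the state that determines the diary of every ancestor.*

*(b) Sensitivity never decreases from parent to child, and a negative result reveals the current state.*

*(c) Sensitivity never decreases from parent to child. The silent states are Healthy ($H$) and Risky ($R$), their rows do not depend on $t$, and $R$ is not a parent of $H$. Every other state satisfies $K_t(\cdot|x)=(1-p_t(x))K(\cdot|H)\le K(\cdot|R)$.*

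Case (a) includes all tests of the form $K_t(z|x)=(1-p_t(x))f(z|\xi)$, where $\xi$ is a fixed hidden frailty and sensitivity is nondecreasing. The law of the onset time is arbitrary. It also includes the mammogram and biopsy of [1], provided that sensitivity and specificity sum to at least 1 and the patient brings her past (discretized) self-examination readings to each visit. Case (b) includes first hitting time models with an accurately measured Markov marker. Case (c) covers a noisy test for a precursor stage.

The next theorem shows that deferrability is exactly what makes risk prediction sufficient. Let $S\ge1$ bound the number of distinct silent rows in a slot. Let $\eta\in(0,1]$ be a lower bound on all nonzero row entries, on all nonzero sensitivities, and on $1-\sum_z\sqrt{\mu(z)\mu'(z)}$ for distinct silent rows $\mu,\mu'$ in the same slot.

**Theorem 2.** *For any technology the following are equivalent.*

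*(i) Some risk-based rule has a finite ratio.*

*(ii) The technology is $m$-deferrable for some finite $m$.*

*(iii) For every ancestor map $\varphi:\mathcal S_t\to\mathcal S_s$, every silent $x\in\mathcal S_t$ and every $x'\in\mathcal S_t$:*

- *(C1) $\varphi(x)$ is silent;*
- *(C2) if $x$ and $x'$ have equal rows, so do $\varphi(x)$ and $\varphi(x')$;*
- *(C3) if the support of the row of $x$ is contained in that of $x'$, the same holds for $\varphi(x)$ and $\varphi(x')$.*

*In that case one may take $m=2\lceil\eta^{-1}\ln(8S/\eta^2)\rceil$.*

Statement (i) ranges over all models of Section 2, including those with two closing actions.

For example, take a hidden Markov model with a fixed test. Suppose that the diseased states are detectable and never lead back to health, that all rows are strictly positive, and that the healthy states are silent and have distinct rows. Then (iii) holds. BALSCREEN has ratio $O(\eta^{-1}\log(2S/\eta))$, whatever the transitions, horizon and costs. The rows need not be linearly independent.

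### 3.3 Learning without Counterfactuals

The error in (2) is measured only along the histories that BALSCREEN itself produces. This allows it to learn as it screens.

Assume that $c_t=1$, that there is one closing action, and that $\ell_t(x)=w_t\,p_t(x)$ for known weights $w_t\ge0$. A linear delay cost with constant sensitivity has this form. Then $r=w_tq$, where $q$ is the probability, given the history, that a test done now would be positive. Suppose that $q$ belongs to a known finite class $\mathcal F$ of maps from histories to $[0,1]$. Put $B=\sum_tw_t>0$.

The learner screens $n$ independent patients in turn. It keeps a weight for each $f\in\mathcal F$, starting from equal weights. After the first test of each exam, it multiplies each weight by $f$ if the test was positive and by $1-f$ otherwise, with $f$ evaluated just before the test. Let $\hat q$ be the weighted mean prediction. The learner runs randomized BALSCREEN with
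$$\hat r=w_t(\hat q+\alpha),\qquad\alpha=\sqrt{\ln|\mathcal F|/(nB)}.$$

**Theorem 3.** *Over an $m$-deferrable technology, the learner's expected total cost is at most*
$$(m+1)\Big(n\,\mathrm{OPT}+4\sqrt{nB\ln|\mathcal F|}\Big).$$

The learner never observes an onset time, and it has no model of progression or of the external information. The benchmark is still the optimum over all policies.

## 4 Limits of Improvement

Randomization lowers the ratio of classical balancing rules from 2 to $e/(e-1)$ [9][10]. Here it does not help.

**Theorem 4.** *For every integer $m\ge1$ and every $\varepsilon>0$, there is an $m$-deferrable technology on which every risk-based rule has ratio at least $m+1-\varepsilon$. This holds already for models with one closing action. Moreover, no learner satisfies the bound of Theorem 3 with a constant smaller than $m+1$ and an $o(n)$ remainder uniform over models, even when $|\mathcal F|=1$.*

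Knowing the whole model does not improve the order of the guarantee either, if computation is limited.

**Theorem 5.** *Assume FPT $\ne$ W[1], and let $f,g$ be computable with $g(m)=o(m)$. No deterministic algorithm, given an explicit $m$-deferrable model and its exams, implements a policy of cost at most $g(m)\,\mathrm{OPT}$ in time $f(m)\cdot\mathrm{poly}(\text{model size},\text{history length})$ per move.*

*This holds even for a uniform mixture of listed trajectories, with unit prices, linear delay cost, no external information, and a test that never misses the disease.*

In particular, under the same assumption, the general screening problem has no constant-factor approximation in polynomial time. Some restriction on the model is unavoidable.

## 5 Related Works

**Screening frameworks:** Personalized policies have been computed for particular POMDP models [2][3] and joint models [4], and for general disease processes in [1]. Rules that screen when the risk crosses a threshold appear in [5]. To our knowledge, no earlier work bounds the ratio of an efficient rule to the adaptive optimum for general disease processes with noisy, informative tests.

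**Cost balancing:** Our counter is the break-even rule for TCP acknowledgment [7], applied to conditional expected costs as in stochastic inventory control [8]. In those problems decisions do not change what is observed. Ma and Tzamos [10] obtain ratios 2 and $e/(e-1)$ for buying a sequence of signals before a single decision. There, all policies see prefixes of the same sequence. Here the state evolves, decisions recur, and two policies may never make the same observation.

**Buying data over time:** Immorlica, Kash and Lucier [11] give a 2-approximation for sampling a Gaussian random walk under a budget. Their Lemma 4, which postpones samples without increasing the variance, is a precursor of deferrability. They ask for a simple, approximately optimal policy for general Markov chains. Theorems 1, 2 and 5 address this question for finite chains, with a price per sample in place of a budget.

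**Planning in POMDPs:** Golowich, Moitra and Rohatgi [12] achieve additive error $\varepsilon$ in quasipolynomial time when observations separate all *distributions* over states. They also show that separating *pairs* of states is not enough in general. Their actions can move the state, and ours cannot. In return, we get a multiplicative guarantee at the cost of filtering, and our hidden Markov example needs only pairwise separation.

**Techniques:** The choice of parents in Appendix A resembles the survivor paths of the Viterbi algorithm. The exact simulation in Appendix B is in the spirit of Bernoulli factories [13]. Theorem 3 uses the standard mixture forecaster [14] and the idea of reducing decisions to online regression [15]. Theorem 5 uses universal hashing [16] and a standard secret sharing construction [17].

## 6 Conclusion

Predicting present risk suffices for screening and monitoring, up to a constant factor, exactly when the information in a test can be recovered later. If recovery takes $m$ tests, the best worst-case factor for a risk-based rule is $m+1$, and efficient planning cannot improve its order unless FPT = W[1].

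The guarantee is a constant factor, and $m$ can be large for weakly informative tests. Tests that change the disease, such as polyp removal, are outside the model. We leave open whether a planner that knows the model can efficiently achieve $1+\varepsilon$ when $m=1$.

# Appendix

## Appendix A

**Proof of Theorem 1.** Fix a deterministic policy $\pi$ with $J(\pi)<\infty$, defined on all histories, including those of probability zero. The infimum of $J$ over such policies is $\mathrm{OPT}$.

**Continuation costs.** We call a history of $\pi$ a *record*, to distinguish it from the real history of BALSCREEN. Let $g$ be a record ending in slot $s\le t$, and let $\omega=(\omega_1,\dots,\omega_t)$ be a path of states. Define $V(g,\omega)\in[0,\infty]$ as the expected cost of $\pi$ from $g$ onward when:

- the states through slot $t$ are $\omega$;
- the signals through slot $t$ are the real signals;
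- later states and signals are drawn from $P$, and new test results from $K$.

If $\pi$ tests at $g$, then
$$V(g,\omega)=c_s+\sum_zK_s(z|\omega_s)\,V(gz,\omega).\tag{3}$$

If $\pi$ closes a slot $s<t$ at $g$, we may append that move and the signal $Y_{s+1}$. This drops a nonnegative loss, so it does not increase $V$. Repeating it, we reach a *settled* record. At a settled record $\pi$ either requests a test, and we say it *waits*, or closes the current slot $t$, and we say it is *idle*.

**The shadow.** In slot $t$ the shadow holds a settled record $g$. For each $x\in\mathcal S_t$ it also holds a path $\omega^x$ ending at $x$, obtained by following one chosen parent per state. Initially $g=(Y_1)$ and $\omega^x=(x)$. It is updated as follows.

1. *After an exam with report $u$.* An idle shadow does nothing. If it waits for a test in slot $s$, take $G$ from (1) for the ancestor map $\varphi(x)=\omega^x_s$. Draw $z\sim G(\cdot|u)$, replace $g$ by $gz$, and settle it.
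2. *On entering slot $t+1$.* An idle shadow appends its closing move and $Y_{t+1}$. A waiting shadow keeps its record. Then each $x'\in\mathcal S_{t+1}$ chooses a parent $x$ that minimizes $V(g,\omega^xx')$ for the updated record, and sets $\omega^{x'}=\omega^xx'$.

The shadow is computed from the real history and independent randomness. Conditioning on it therefore does not change the posterior law of $X_t$. It has no effect on BALSCREEN.

**Charges.** Whenever a new settled record is created, including the first, we charge the cost of its next move. The charge is $c_s$ if the shadow waits for a test in slot $s$. It is $\ell_t(X_t,a)$ if the shadow is idle with closing action $a$. Let $\chi$ be the charge made for the current record, and put
$$\Phi=V(g,\omega^{X_t})-\chi\ge0.$$
Set $\Phi=0$ once real screening ends.

We claim that at every exam and every slot change, conditionally on the whole past including $X_t=x$,
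$$E[\text{new charge, if any}+\Phi_{\rm new}]\le\Phi_{\rm old}.\tag{4}$$

At an exam with an idle shadow, $\Phi$ is unchanged or drops to zero. At an exam with a waiting shadow, (3) and (1) give
$$\Phi_{\rm old}=\sum_zK_s(z|\varphi(x))V(gz,\omega^x)\ge\sum_{u,z}E_t(u|x)G(z|u)V(gz,\omega^x).$$
Settling does not increase $V$, so (4) follows.

At a slot change with an idle shadow, let $g_y$ be the record extended by the closing move and the signal $y$. Then
$$\Phi_{\rm old}=\sum_{x',y}P_t(x',y|x)\,V(g_y,\omega^xx').$$
With a waiting shadow, $\Phi_{\rm old}$ is the expected cost of the moves after the pending test. Conditioning on the next transition, and dropping the nonnegative term for departure, gives
$$\Phi_{\rm old}\ge\sum_{x',y}P_t(x',y|x)\,[V(g,\omega^xx')-c_s].$$
In both sums $x$ is a parent of $x'$, so replacing $\omega^xx'$ by the minimizing path $\omega^{x'}$ cannot increase any term. This proves (4).

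Initially $E[\chi+\Phi]=J(\pi)$. By (4) and monotone convergence,
$$E[\text{sum of all charges}]\le J(\pi).\tag{5}$$

**Idle time.** Let $I(v)$ be the event that screening continues and the shadow is idle at time $v$. Once idle, the shadow stays idle with the same action $a$ until the slot or screening ends. Hence for $v$ in slot $t$,
$$E[\text{idle charge in slot }t]\ge E[\mathbf 1_{I(v)}\ell_t(X_t,a)]\ge E[\mathbf 1_{I(v)}r(v)].$$
The second inequality holds because the shadow carries no additional information about $X_t$. Integrating over $v$ shows that $E\int_{\rm idle}r$ is at most the expected sum of idle charges.

**Waiting time.** Each waiting charge $c_s$ starts a period that lasts until the next exam or the end of screening. These periods cover all waiting time. During such a period prices are at most $c_s$, and the counter advances by at most 1. In the randomized version it advances by at most 1 in conditional expectation, by memorylessness. So $E\int_{\rm waiting}\hat r$ is at most the expected sum of waiting charges.

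Combining these two bounds with (5), and taking the infimum over $\pi$, gives
$$E\int\hat r\le\mathrm{OPT}+E\int(\hat r-r)^+.\tag{6}$$

**The cost of BALSCREEN.** In the deterministic version, an exam in slot $t$ ends an interval on which $\int\hat r/c=1$ and $c\ge c_t$. Thus $c_t\le\int\hat r$ over that interval. In the randomized version, exams occur with intensity $\hat r/c$. In both cases the expected sum of $c_t$ over exams is at most $E\int\hat r$. Expected spending on tests is therefore at most $mE\int\hat r$.

Next fix $v$ in slot $t$. The action that attains $r(v)$ is still available when the slot is closed, and an intervening diagnosis only removes a nonnegative loss. So the expected loss in slot $t$ is at most $Er(v)$. Integrating, the expected total loss is at most
$$E\int r\le E\int\hat r+E\int(r-\hat r)^+.$$
Together with (6), these bounds prove all the assertions. ∎

## Appendix B

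**Proof of Proposition 1.** In (a), let $G$ keep the result and replace the diary, if any, by the earlier diary. Iterating the assumed inequality gives (1).

In (b), if the result reveals $x$, draw $z$ from the normalized row of $\varphi(x)$. The left side of (1) is then $K_s(z|\varphi(x))$ multiplied by $(1-p_t(x))/(1-p_s(\varphi(x)))\le1$. States with $p_t(x)=1$ satisfy (1) trivially.

In (c), we have $\varphi(H)=H$ and $\varphi(R)\in\{H,R\}$. If $\varphi(R)=R$, keep the result. Otherwise draw a new result from $K(\cdot|H)$. Either way (1) is an equality at $H$ and $R$. At any other state its left side is $(1-p_t(x))K(z|H)$, which is at most the corresponding entry of every ancestor's row. ∎

**Proof of Theorem 2.** Theorem 1 shows that (ii) implies (i).

**(iii) implies (ii).** Put $n=\lceil\eta^{-1}\ln(8S/\eta^2)\rceil$, so that
$$\epsilon:=(S+1/\eta)(1-\eta)^n\le\eta/4.$$
Fix $t$ and let $\mathcal R$ be its set of distinct silent rows. The exam proceeds in rounds of $n$ tests. If a round has no positive result, take a row in $\mathcal R$ of maximum likelihood for that round. Report it if every result in its support appeared in the round. Otherwise, or if $\mathcal R$ is empty, start a new round.

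Suppose the state is silent with row $\mu$. By Markov's inequality for the square root of the likelihood ratio, a given other row is at least as likely with probability at most $(1-\eta)^n$. Each of the at most $1/\eta$ results in the support of $\mu$ is missed with probability at most $(1-\eta)^n$. So each round reports $\mu$ with probability at least $1-\epsilon$. In a state that is not silent, each round contains a positive result with probability at least $1-\epsilon$. The exam therefore has size at most $2n$.

Let $M(\mu,\mu')$ be the probability of reporting $\mu'$ when the row is $\mu\in\mathcal R$. This matrix is stochastic, and $\|I-M\|\le\eta/2$ in the maximum row-sum norm. Hence $M^{-1}=\sum_{j\ge0}(I-M)^j$ exists, has row sums 1, and satisfies $\|M^{-1}-I\|\le\eta$. Moreover, $M(\mu,\mu')$ vanishes unless $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$. By transitivity the same is true of $M^{-1}$.

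Given $\varphi$, put $L(\mu,z)=K_s(z|\varphi(x))$ for any state $x$ with row $\mu$. This matrix is well defined by (C2) and stochastic by (C1). Set $G=M^{-1}L$.

- If $L(\mu,z)>0$, then $G(z|\mu)\ge L(\mu,z)-\eta\ge0$.
- If $L(\mu,z)=0$, then (C3) gives $L(\mu',z)=0$ whenever $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$. Thus $G(z|\mu)=0$.

So $G$ is stochastic, and $MG=L$ is (1) for silent states.

Now let $x'$ be a state that is not silent. The left side of (1) is at most $\epsilon\le\eta$. If it is positive, some report $\mu$ that is possible at $x'$ has $G(z|\mu)>0$, and hence $L(\mu,z)>0$. The support of such a report lies in that of the row of $x'$. By (C3), $K_s(z|\varphi(x'))$ is nonzero, so it is at least $\eta$. This proves (1).

**(i) implies (iii).** Suppose a condition fails for $\varphi,x,x'$, so that $s<t$. We use models with unit prices, constant signals, and losses only in slot $t$. Before slot $t$, a risk-based rule cannot distinguish such a model from one with no losses, where $\mathrm{OPT}=0$. A rule with a finite ratio therefore does not test before slot $t$. Extend the parent choices defining $\varphi$ back to slot 1, and let $A$ be a large integer.

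If (C1) fails, let the state follow the ancestral line of $x$, with loss $A$ in slot $t$. The rule pays at least $A$, while $\mathrm{OPT}\le1/p_s(\varphi(x))$.

In the other cases $\varphi(x)\ne\varphi(x')$. The two ancestral lines share an initial segment, possibly empty, and are disjoint afterwards. So there is a Markov chain that follows the line of $x'$ with probability $\theta$ and that of $x$ otherwise. In slot $t$ the action is a guess of the state. A wrong guess costs $A$ in state $x$ and $A'$ in state $x'$.

If (C2) fails, take $\theta=1/2$ and $A'=A$. Tests in slot $t$ are uninformative, so the rule pays at least $A/2$. Repeated tests in slot $s$ have exponentially small error probability, so $\mathrm{OPT}=O(\log A)$.

If (C3) fails, some $z$ has $\zeta:=K_s(z|\varphi(x))>0$ and $K_s(z|\varphi(x'))=0$. Choose $j\ge2$ with $(1-\zeta)^jA\le1$. Set $\theta=1/j$ and $A'=2jA\eta^{-A}$. One policy tests in slot $s$ until it sees $z$ or has used $j$ tests, and guesses $x$ exactly when it saw $z$. This shows that $\mathrm{OPT}\le1/\zeta+2$.

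Consider the rule in state $x$. If it guesses $x$ after at most $A$ tests with probability less than $1/2$, its cost is at least $A/4$. Otherwise it does the same in state $x'$ with probability at least $\eta^A/2$, by the inclusion of supports. Its cost is then at least $A$.

In every case the ratio is unbounded as $A\to\infty$. ∎

## Appendix C

**Proof of Theorem 3.** If $|\mathcal F|=1$, apply Theorem 1. Otherwise put $\Lambda=\ln|\mathcal F|$ and $\Delta=|\sqrt q-\sqrt{\hat q}|$. Integrals below run over all $n$ patients, and $w$ denotes the current weight $w_t$.

Consider the labels, positive or negative, of the first tests of the first $j$ exams. The product of the probabilities that $\hat q$ assigns to them is the average over $\mathcal F$ of the corresponding products. It is therefore at least $1/|\mathcal F|$ times the product for $q$. So the sum of the log likelihood ratios of $q$ to $\hat q$ is at most $\Lambda$.

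The conditional mean of each term is a Kullback–Leibler divergence, which is at least $\Delta^2$. Letting $j\to\infty$ gives $E\sum_{\rm exams}\Delta^2\le\Lambda$. Since exams have intensity $\hat r$,
$$E\int w(\hat q+\alpha)\Delta^2\le\Lambda.\tag{7}$$

We have $|\hat q-q|\le\Delta^2+2\sqrt{\hat q}\,\Delta$ and $\int w\le nB$. By (7) and the Cauchy–Schwarz inequality,
$$E\int|\hat r-r|\le\alpha nB+\Lambda/\alpha+2\sqrt{nB\Lambda}=4\sqrt{nB\Lambda}.$$
Apply Theorem 1 to each patient, conditionally on the earlier patients, and sum. ∎

## Appendix D

**Proof of Theorem 4.** Let $U$ be a large integer. Put $\beta=U^{-2}$ and $T=U+1$, and use unit prices. For $\theta$ uniform on $[1/U,1]$,
$$E(1-\theta)^j=\frac{(1-1/U)^j}{j+1}\quad(0\le j<U),\qquad E\frac1\theta=\frac{\ln U}{1-1/U}.\tag{8}$$
By Carathéodory's theorem, a finitely supported law on this interval has the same moments. We draw $\theta$ from that law.

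**Technology.** The state is a pair $(d,\lambda)$ that never changes. Here $d\in\{H,D\}$, and $\lambda$ is 0 or a possible value of $\theta$. A test is positive with probability $\beta$ if $d=D$, and never if $d=H$. A negative test either displays $d$ or is blank. Given that it is negative, it displays $d$ with probability $1-(1-\lambda)^m$ in slot 1 and with probability $\lambda$ later.

The exam consists of $m$ tests. To reproduce a test from slot 1 in a later slot, display $d$ if any of the $m$ tests did. In all other cases use the first result. This satisfies (1).

**Models.** Let $d=D$ with probability $\beta^2$. The loss is zero in slot 1 and $\beta^{-2}\mathbf 1\{d=D\}$ afterwards. Signals are constant. For a small $\nu>0$, draw the model as follows.

- *Type I*, with probability $m^2\nu$: $\lambda=\theta$, and the patient stays until the horizon.
- *Type II*, with probability $\nu$: $\lambda=0$, and the patient leaves with probability $\theta$ after each slot $2\le t<T$.
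- *Type 0*, otherwise: $\lambda=0$, and the patient leaves after slot 1.

In type 0, $\mathrm{OPT}=0$. In type II, never testing costs at most $1/\theta$. In type I, testing in slot 1 until the result is positive or displays $H$ costs at most
$$\frac1{1-(1-\theta)^m}+\beta\le\frac1{m\theta}+2.$$
Thus
$$E\,\mathrm{OPT}\le\nu\Big[\frac{(m+1)\ln U}{1-1/U}+2m^2\Big].\tag{9}$$

**Cost of a rule.** The posterior of $d$ is the same function of the history in all these models. A risk-based rule is therefore a mixture of deterministic policies that do not depend on the model. Fix one such policy. If it tests in slot 1, it pays at least 1.

Otherwise follow it from slot 2 along the branch where all results are blank and the patient stays. It makes at least $U$ moves on this branch. Suppose that the first $j$ moves consist of $n_j$ tests and $t_j$ closings. The next move, whether a test or a closing, contributes expected cost at least $(1-\beta)^U(1-\theta)^{n_j}$ in type I. It contributes at least $(1-\beta)^U(1-\theta)^{t_j}$ in type II.

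By (8), the average cost is at least
$$\nu(1-\beta)^U\sum_{j=0}^{U-1}\Big(1-\frac1U\Big)^j\Big[\frac{m^2}{n_j+1}+\frac1{t_j+1}\Big].$$
The bracket is at least $(m+1)^2/(j+2)$ by the Cauchy–Schwarz inequality. Since $(1-1/U)^j\ge1-j/U$, the average cost is at least
$$C:=\nu(1-1/U)(m+1)^2(\ln U-2).$$
Choose $\nu$ small enough that $C\le1$, so that this bound covers both cases. By (9), $C>(m+1-\varepsilon)E\,\mathrm{OPT}$ for large $U$. This proves the first assertion.

**Learning.** All these models satisfy the assumptions of Section 3.3, with $w_1=0$, with $w_t=\beta^{-3}$ for $t\ge2$, and with one common predictor $q$. Give each patient a uniformly random observed feature in $\{1,\dots,N\}$. Assign to each feature an independently drawn model of the above kind.

A patient whose feature has not appeared before costs any learner at least $C$ on average. So the average excess of its total cost over $(m+1-\varepsilon)n\,\mathrm{OPT}$ is at least
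$$n\big[(1-n/N)C-(m+1-\varepsilon)E\,\mathrm{OPT}\big].$$
With $N=n^2$ this is $\Omega(n)$, and some assignment attains at least the average. ∎

## Appendix E

**Proof of Theorem 5.** We reduce from deciding whether a graph with vertex set $V$ has a $k$-clique, which is W[1]-complete with parameter $k$ [18]. Let $\kappa=\binom k2$. Choose a multiple $m$ of 4 with $(\kappa+1)g(m)<m/16$. Put $n=m/4$ and $Q=m^2$.

**Scenarios.** The hidden state is a fixed *scenario* with two independent parts.

- The first is a map $h=\tau\circ h_0:V\to[Q]$. Here $\tau$ is a uniform permutation of $[Q]$. The map $h_0$ is drawn independently and uniformly from a family of size $\mathrm{poly}(|V|,Q)$ in which any two distinct vertices collide with probability at most $1/Q$ [16].
- The second is a uniform secret $\sigma\in\mathbb Z_m$, together with shares $\xi_a^{ij}\in\mathbb Z_m$ for $a\in[Q]^k$ and $1\le i<j\le k$. Independently for each tuple $a$, its $\kappa$ shares are uniform subject to summing to $\sigma$.

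The scenarios are equally likely. Their number is at most a computable function of $k$ times a fixed polynomial in $|V|$.

**Slots and tests.** The first phase has one slot for each $(i,j,u,v)$, where $i<j$ and $(u,v)$ is an ordered pair of adjacent vertices. The second phase has $m$ slots labeled by $\mathbb Z_m$. The disease begins in the slot labeled $\sigma$ and causes loss $m$ per slot until detected.

A test is positive exactly when the disease is present. A negative test displays the whole scenario with probability $1/m$. Failing that, it is blank in the second phase. In slot $(i,j,u,v)$ it instead *queries* $u$ and $v$: it returns $h(u)$, $h(v)$, and every share $\xi^{ij}_a$ with $a_i=h(u)$ and $a_j=h(v)$.

Testing until the result is positive or the scenario is displayed takes at most $m$ tests in expectation. Any earlier test can then be simulated from the scenario. So the technology is $m$-deferrable.

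**If there is a clique** $v_1,\dots,v_k$, test in the slots $(i,j,v_i,v_j)$. This reveals the scenario or all shares of the tuple $(h(v_1),\dots,h(v_k))$, and hence reveals $\sigma$. One more test detects the disease without delay. Thus $\mathrm{OPT}\le\kappa+1$.

**A cheap policy finds a clique.** Fix a deterministic policy. Its *quiet run* on a scenario is its run when no test displays the scenario, stopped after at most $n$ tests. Suppose that no quiet run queries all the vertices of a $k$-clique. We show that $J\ge m/16$.

First, the quiet run queries two distinct vertices with equal $h$-values with probability at most $1/8$. To see this, fix the shares and generate $\tau$ as needed. Draw a random ordering of $[Q]$, and assign its entries in turn to the distinct $h_0$-values encountered. Up to the first collision, the queried vertices follow a list determined by this ordering and the shares. The list has at most $2n$ entries and is independent of $h_0$. A collision therefore has probability at most $\binom{2n}2/Q\le1/8$.

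Second, without a collision no tuple has all its shares revealed. Indeed, for such a tuple $a$, the unique queried vertices with values $a_1,\dots,a_k$ would be pairwise adjacent.

Third, fix $h$ and a first-phase transcript that completes no tuple. Its probability does not depend on $\sigma$, so $\sigma$ is still uniform. The second-phase slots tested under blank results form a fixed set of size at most $n$. The quiet run tests slot $\sigma$ only if $\sigma$ is in this set, which has probability at most $1/4$.

Finally, one of the first $n$ real tests displays the scenario with probability at most $1/4$. A total cost below $n$ requires fewer than $n$ tests, one of them in slot $\sigma$. This has probability at most $1/8+1/4+1/4$. Hence $J\ge3n/8\ge m/16$.

**The reduction.** Run the supposed algorithm along every quiet run, and search the queried vertices of each run for a $k$-clique. If the graph has one, the algorithm's cost is at most $(\kappa+1)g(m)<m/16$, so the search succeeds. Each run has at most $n+T$ moves and queries at most $2n$ vertices. The total time is at most a computable function of $k$ times a fixed polynomial in $|V|$, which gives FPT = W[1]. ∎
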